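# Deterministic Monotone Submodular Maximization Requires Linear Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of an algorithm measures how much its output changes when one element is deleted from the ground set. McMeel and Yoshida showed that several greedy-type algorithms for monotone submodular maximization with cardinality constraint $k$ have sensitivity $\Omega(k)$, and asked whether any constant-factor algorithm does better. We show that no deterministic algorithm does, whatever its running time, already on $2k$ elements. For approximation ratio $\alpha\ge 1/k$, the optimal deterministic average sensitivity is $\Theta(\alpha^2k^2/n)$ for every ground set size $n\ge2k$, and the optimal worst-case sensitivity over all $n$ is $\Theta(\alpha k)$. At curvature $c$, every fixed ratio above $1-c$ requires sensitivity $\Omega(k)$. We also show that, for large $n$, a randomized constant-factor algorithm with average sensitivity $o(k^2/n)$ needs $\Omega(k\log n)$ random bits.

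## 1 Introduction

Maximizing a monotone submodular function under a cardinality constraint is a basic model for selecting sensors, summaries and recommendations. The selected set is often costly to change. If one sensor location becomes unavailable, we would rather not move all the other sensors.

McMeel and Yoshida [14] studied this requirement through the *sensitivity* of an algorithm, the change in its output caused by deleting one element. It is trivially at most $2k$. They proved lower bounds of $\Omega(k)$ in the worst case and $\Omega(k^2/n)$ on average for several classes of sequential and distributed algorithms. Their main question was whether some constant-factor algorithm escapes these bounds.

Each of their proofs uses the selection rule of the algorithm under study. In this work, we prove lower bounds that assume nothing about how the output is computed.

### 1.1 Our Contributions

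For functions of curvature at most $c\in(0,1]$, we write the approximation ratio as
$$\alpha=1-c+c\gamma,$$
and call $\gamma\in[0,1]$ the *gain*. Gain zero is attained with sensitivity $2$ by taking the $k$ best singletons. For general monotone submodular functions, $c=1$ and $\gamma=\alpha$.

Our main result (Theorem 4.1) is that, for every $n\ge 2k$, every deterministic algorithm with gain $\gamma$ has
$$\text{average sensitivity}\ \ge\ \frac{\gamma^2k^2}{8n},\qquad\text{worst-case sensitivity}\ \ge\ \frac{\gamma^2k}{16}.$$
This answers the question of [14] for deterministic algorithms: up to constants, the ordinary greedy algorithm is as stable as any constant-factor algorithm. Since the model of computation is unrestricted, the bounds also cover deterministic streaming and distributed algorithms. They separate deterministic from randomized algorithms as widely as possible, because on at most $2k$ elements a uniformly random $k$-set has ratio $1/2$ and sensitivity at most $2$.

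We then determine the dependence on the ratio. A truncated greedy algorithm matches the average-case bound (Theorem 5.1). For unbounded $n$, we strengthen the worst-case bound to $\gamma k-1$, even for a fixed coverage function (Theorem 3.1), and the same algorithm matches this too.

McMeel and Yoshida suggested assignment valuations and $M^\natural$-concave functions as classes that might admit stable algorithms. They do, with sensitivity $2$ (Proposition 5.2). However, our hard instances are arbitrarily close to assignment valuations, so this stability does not survive any perturbation of the class.

Finally, we consider randomized constant-factor algorithms. The $\Omega(k^2/n)$ bound holds for every algorithm that always gives probability zero to a constant fraction of the elements (Theorem 6.1). For large $n$, it holds for every algorithm with output entropy $o(k\log n)$ (Theorem 6.2). Thus beating the greedy algorithm takes, up to a constant, as much randomness as drawing a uniformly random $k$-set.

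The main proof has two steps. First, we perturb the function by small independent noise on *large* sets only. The noise on a set is erased by deleting any one of its many elements. This forces a deterministic algorithm of low sensitivity to ignore the noise almost entirely. Its expected output is then a continuous function of the unperturbed input that stays close to integral points. Second, we use Brouwer's theorem to find an input that devalues exactly the elements the algorithm selects on that input.

### 1.2 Related Work

Average sensitivity was introduced by Varma and Yoshida [18]. Yoshida and Zhou [20] proved an $\Omega(\log^*n)$ sensitivity bound for deterministic approximate matching. Our warm-up adapts the Ramsey method used there and in distributed computing [17]. Bounds for arbitrary algorithms are known for set cover under incidence edits [9] and for near-optimal maximum coverage [19].

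The closest general bounds come from *consistent* submodular maximization, in which a solution is maintained with few changes per update. With constantly many changes per insertion, the ratio is at most $1/2$ for deterministic algorithms and $2/3$ for randomized ones [5, 6]. These limits carry over to constant sensitivity. But consistent algorithms may use the update history, and they do attain constant ratios [5, 6, 7], so this route cannot yield our theorem.

Several of our tools have precedents. Topological arguments give lower bounds for replicable learning [1, 4]. Lemma 4.2 is a form of the variance drop lemma [8, 13], and Appendix A uses a form of Shearer's inequality [2]. Hiding a set of low rank from all small sets is a standard device [10]. The function in Appendix A imitates the approximate submodularity of Kolmogorov complexity [11].

### 1.3 Organization

Section 2 gives definitions. Section 3 treats coverage functions, and Section 4 proves the main theorem. Section 5 gives matching algorithms. Section 6 treats randomized algorithms, with one proof deferred to Appendix A. We conclude in Section 7.

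## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $T+e=T\cup\{e\}$ and $T-e=T\setminus\{e\}$. The indicator vector of $T$ is $1_T$, and $y(T)=\sum_{e\in T}y_e$. Elements of a ground set $E$ are named by positive integers.

### 2.1 Submodular Functions

The *first* and *second differences* of $f\colon2^E\to\mathbb R$ are
$$f(T+e)-f(T)\quad\text{and}\quad f(T+e+e')-f(T+e)-f(T+e')+f(T),$$
for distinct $e,e'\notin T$. The function is monotone submodular if and only if all first differences are nonnegative and all second differences are nonpositive. Inputs satisfy $f(\emptyset)=0$. Such a function has *curvature at most $c$* if $f(E)-f(E-e)\ge(1-c)f(e)$ for all $e$. Its restriction to $E-e$ is denoted $f^{\setminus e}$.

An *assignment valuation* maps $T$ to the maximum weight of a matching between $T$ and a fixed set of slots. Assignment valuations are $M^\natural$-concave, and in particular submodular [15].

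### 2.2 Sensitivity

Fix $k$. A *deterministic algorithm* $\mathcal A$ is any map from monotone submodular functions to subsets of their ground sets of size at most $k$. It may use all values of the function and the names of the elements. A *randomized algorithm* returns a distribution over such subsets, and its ratio is measured in expectation. Following [14], let
$$d_e(f)=\min\ \mathbf E\,|S\bigtriangleup S'|,$$
where the minimum is over couplings of $S\sim\mathcal A(f)$ and $S'\sim\mathcal A(f^{\setminus e})$.

**Definition 2.1.** The *worst-case sensitivity* of $\mathcal A$ on $f$ is $\max_e d_e(f)$. Its *total sensitivity* is $\tau(f)=\sum_e d_e(f)$, and its *average sensitivity* is $\tau(f)/|E|$.

Throughout, $c\in(0,1]$ is fixed. An algorithm has *gain* $\gamma$ if it has ratio $\alpha=1-c+c\gamma$ on functions of curvature at most $c$. All lower bounds assume $\gamma>0$. To handle every curvature at once, we define
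$$g^c(T)=(1-c)|T|+c\,g(T).$$

**Lemma 2.2.** Let $g$ be monotone submodular with $g(\emptyset)=0$ and $g(e)\le1$ for all $e$. Then $g^c$ has curvature at most $c$. If $\mathcal A$ has gain $\gamma$ and $S\sim\mathcal A(g^c)$, then every $k$-set $O$ satisfies
$$\mathbf E\,g(S)\ge\gamma k-\alpha\,(k-g(O)).$$

*Proof.* The first differences of $g^c$ lie in $[1-c,1]$, which gives the curvature bound. Moreover,
$$(1-c)k+c\,\mathbf E\,g(S)\ge\alpha\, g^c(O)=\alpha k-\alpha c\,(k-g(O)).$$
Subtract $(1-c)k$ and divide by $c$. ∎

## 3 Coverage Functions: A Warm-up

We begin with a short argument that needs a very large universe. It applies even when the algorithm knows the function on the whole universe in advance.

**Theorem 3.1.** Let $N$ be sufficiently large in terms of $k$ and $r$. On the family of all $r$-subsets of $[N]$, define $g(T)=\frac1r|\bigcup_{W\in T}W|$. Every deterministic algorithm with gain $\gamma$ has worst-case sensitivity at least $(\gamma-1/r)k$ on some restriction of $g^c$. In particular, $r=k$ gives the bound $\gamma k-1$.

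*Proof.* Let $s$ be the largest sensitivity on any restriction, and put $\ell=kr-r+1$. A *window* of $X\subseteq[N]$ consists of $r$ consecutive members of $X$. If $|X|=kr$, then $X$ has $\ell$ windows, and $k$ of them are pairwise disjoint. Run the algorithm with these $\ell$ windows as the ground set. Color $X$ by the set of positions, in $[\ell]$, of the selected windows.

By Ramsey's theorem, some set $Y$ of size $kr+1$ has all its $kr$-subsets in one color $I$. Let $W_1,\dots,W_{\ell+1}$ be the windows of $Y$. On $\{W_1,\dots,W_\ell\}$ the algorithm returns $\{W_i:i\in I\}$, and on $\{W_2,\dots,W_{\ell+1}\}$ it returns $\{W_{i+1}:i\in I\}$.

One deletion from each input makes the inputs equal, so the outputs differ in at most $2s$ elements. If $I$ consists of $q$ maximal runs of consecutive integers, they differ in exactly $2q$ elements. Hence $q\le s$, and the first output covers at most $|I|+q(r-1)\le k+sr$ points. Lemma 2.2, applied with $k$ disjoint windows, gives $\gamma k\le k/r+s$. ∎

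## 4 General Hardness Results

The warm-up gives no useful bound for ground sets of moderate size or for average sensitivity. Our main theorem handles both.

**Theorem 4.1.** Let $n\ge2k$, and let $\mathcal A$ be a deterministic algorithm with gain $\gamma$. There is a monotone submodular $f\colon2^{[n]}\to\mathbb R_+$ of curvature at most $c$ with
$$\tau(f)\ge\gamma^2k^2/8.$$
For any $\zeta>0$, we may take $f$ to be pointwise within $\zeta$ of an assignment valuation, and the guarantee of $\mathcal A$ is needed only on such functions. Also, $\mathcal A$ has worst-case sensitivity at least $\gamma^2k/16$ on some function on $[n]$ of curvature at most $c$.

### 4.1 Hardness Preliminaries

The next lemma says that a stable output cannot depend much on information that is erased by each of many deletions.

**Lemma 4.2.** Let $(\xi_j)_{j\in J}$ be finitely many independent random variables with finite ranges. Associate with each $j$ a set $T_j\subseteq E$ of size at least $b+1$. Let $X\in[0,1]^E$ be a function of these variables, and let $X'$ be an independent copy of $X$. For each $e\in E$, let $Y_e\in[0,1]^E$ depend only on the $\xi_j$ with $e\notin T_j$. Then
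$$\sum_{e\in E}\mathbf E\|X-Y_e\|_1\ \ge\ \frac{b+1}{2}\,\mathbf E\|X-X'\|_1.$$

*Proof.* Both sides are sums over coordinates, and $|u-v|=\int_0^1|1[u>\theta]-1[v>\theta]|\,d\theta$ for $u,v\in[0,1]$. We may therefore assume that $X$ and all $Y_e$ are scalars in $\{0,1\}$.

Write the orthogonal (Hoeffding) decomposition $X=\sum_{I\subseteq J}X_I$. Here $X_I$ depends only on the variables in $I$, and averaging it over any one of them gives zero. If $e\in\bigcup_{j\in I}T_j$, then $Y_e$ does not depend on some variable in $I$, so it is orthogonal to $X_I$. Bessel's inequality gives
$$\mathbf E|X-Y_e|=\mathbf E(X-Y_e)^2\ge\sum_{I:\ e\in\bigcup_{j\in I}T_j}\mathbf E X_I^2.$$
On summing over $e$, every nonempty $I$ is counted at least $b+1$ times. Finally, $\sum_{I\ne\emptyset}\mathbf EX_I^2=\operatorname{Var}X=\frac12\mathbf E|X-X'|$. ∎

### 4.2 The Hard Family

Let $E=[n]$ and fix an integer $b\ge0$. For $y\in[0,1]^E$, define
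$$h_y(T)=|T|-\min_{R\subseteq T,\ |R|\le b}y(T\setminus R).$$
This is an assignment valuation. There are $b$ shared slots in which every element is worth $1$, and each element $e$ has a private slot in which it is worth $1-y_e$. The same description with $1-cy_e$ gives $h_y^c$. The definition immediately implies
$$h_y(T)=|T|\quad\text{if }|T|\le b,\tag{1}$$
$$|T|-y(T)\le h_y(T)\le b+|T|-y(T),\tag{2}$$
$$|h_y(T)-h_{y'}(T)|\le n\|y-y'\|_\infty.\tag{3}$$

Thus $y$ devalues elements in a way that small sets do not reveal. We now let each set read $y$ on its own shifted grid.

Fix $\zeta\in(0,1)$, and put $\delta=\zeta/(2n)$, $L=\lceil4n^2/\delta\rceil$ and $K=2^n$. Let $\nu(T)\in\{0,\dots,K-1\}$ be the integer with binary expansion $1_T$. For $z\in\{0,\dots,LK\}^E$, define $y^{z,T}\in[0,1]^E$ and $g_z$ by
$$y^{z,T}_j=\frac1L\left\lfloor\frac{z_j+\nu(T)}K\right\rfloor,\qquad g_z(T)=(1-\delta)\,h_{y^{z,T}}(T)+\delta\Big(|T|-\frac{|T|^2}{2n}\Big).$$

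**Claim 4.3.** The function $g_z$ is monotone submodular, with $g_z(\emptyset)=0$ and $g_z(e)\le1$.

*Proof.* Put $\bar y=z/(LK)$, so that $\|y^{z,T}-\bar y\|_\infty\le1/L$. By (3), the function $T\mapsto h_{y^{z,T}}(T)$ is within $n/L\le\delta/(4n)$ of the monotone submodular function $h_{\bar y}$. Its first differences are therefore at least $-\delta/(2n)$, and its second differences are at most $\delta/n$.

The second term of $g_z$ has first differences at least $\delta/(2n)$ and second differences equal to $-\delta/n$. Hence $g_z$ is monotone submodular. The remaining assertions follow from $0\le g_z(T)\le|T|$. ∎

Given $y\in[0,1]^E$, obtain $z$ by rounding each $LKy_j$ independently to an adjacent integer, preserving its mean. Call this distribution $\mathcal Z_y$. Since
$$\Pr[z_j=a]=\max\{0,\,1-|LKy_j-a|\},$$
the expectation under $\mathcal Z_y$ of any function of $z$ is continuous in $y$. Every outcome satisfies $\|y^{z,T}-y\|_\infty\le2/L$, and so
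$$|g_z(T)-h_y(T)|\le 2n/L+\delta n\le\zeta\quad\text{for all }T.\tag{4}$$

**Claim 4.4.** Let $\mathcal A$ be any algorithm, possibly randomized. Draw $z\sim\mathcal Z_y$, put $f=g_z^c$, and let $X\in[0,1]^E$ be the vector of inclusion probabilities of $\mathcal A(f)$. If $X'$ is an independent copy of $X$, then
$$\mathbf E\,\tau(f)\ge\frac{b+1}2\,\mathbf E\|X-X'\|_1.$$

*Proof.* Suppose $z_j$ has two possible values $a$ and $a+1$. The choice affects $y_j^{z,T}$ only when $K$ divides $a+1+\nu(T)$. This happens for exactly one set $T_j$, which is determined by $y$. So $z_j$ can affect only the value $f(T_j)$. By (1), it affects nothing if $|T_j|\le b$.

Thus $f$ is a function of the independent two-valued variables $z_j$ with $|T_j|\ge b+1$, and $f^{\setminus e}$ depends only on those with $e\notin T_j$. Let $Y_e$ be the vector of inclusion probabilities of $\mathcal A(f^{\setminus e})$, with zero in coordinate $e$. Then $\|X-Y_e\|_1\le d_e(f)$, and Lemma 4.2 applies. ∎

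### 4.3 The Fixed Point

*Proof of Theorem 4.1.* Set $b=\lfloor\gamma k/2\rfloor$ and write $S=\mathcal A(g_z^c)$. The map
$$y\longmapsto\mathop{\mathbf E}_{z\sim\mathcal Z_y}1_S$$
is continuous from $[0,1]^E$ to itself. By Brouwer's theorem it has a fixed point, which we now call $y$.

Consider any outcome $z$ of $\mathcal Z_y$. As $n\ge2k$, there is a $k$-set $O$ disjoint from $S$. By (2) and (4),
$$g_z(S)\le b+\sum_{e\in S}(1-y_e)+\zeta,\qquad k-g_z(O)\le\sum_{e\notin S}y_e+\zeta.$$
Lemma 2.2 and $\alpha\le1$ now give
$$\|1_S-y\|_1\ge\gamma k-b-2\zeta.$$

Since $\mathcal A$ is deterministic, the vector in Claim 4.4 is $X=1_S$. Its mean is $y$, so
$$\mathbf E\|X-X'\|_1=\sum_e2y_e(1-y_e)=\mathbf E\|1_S-y\|_1.$$
We conclude that
$$\mathbf E\,\tau(g_z^c)\ge\tfrac12(b+1)(\gamma k-b-2\zeta).$$
We have $b+1>\gamma k/2$ and $\gamma k-b\ge\gamma k/2$. For all sufficiently small $\zeta$, the right side is therefore at least $\gamma^2k^2/8$, and some outcome attains this bound. By (4), every outcome is within $\zeta$ of the assignment valuation $h_y^c$.

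For $n=2k$, dividing by $2k$ gives the worst-case bound. For larger $n$, apply this case to the algorithm that adds the elements $2k+1,\dots,n$ with value zero, runs $\mathcal A$, and discards those elements from the output. ∎

The hard instances are succinct. When $\gamma k\ge2$, the choice $\zeta=1/4$ suffices. Then $g_z$ is specified by $O(n^2)$ bits and can be evaluated in polynomial time.

## 5 Obtaining Matching Bounds

### 5.1 Truncated Greedy

For $0\le t\le k$, consider the following algorithm. Ties are broken by element name.

> **TruncatedGreedy**$(f,k,t)$
> 1. If $|E|\le k$, return $E$.
> 2. Run $t$ steps of the greedy algorithm to obtain a set $G$.
> 3. Return $G$ together with the $k-t$ elements of $E\setminus G$ of largest singleton value.

We use the theorem of Conforti and Cornuéjols [3] that, at curvature at most $c$, the greedy algorithm has ratio $(1-e^{-c})/c\ge1-c/2$ under a cardinality constraint.

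**Theorem 5.1.** TruncatedGreedy has gain $t/(2k)$, worst-case sensitivity at most $\max\{2,2t\}$, and total sensitivity at most $2t^2+2k$. When $c=1$, running only the $t$ greedy steps gives the same gain with total sensitivity at most $2t^2$.

*Proof.* We may assume $|E|>k$. Let $S$ be the output, let $\mathrm{OPT}_j$ be the optimum with budget $j$, and let $O$ be an optimal $k$-set. Choose a $t$-set $O'$ with $O\cap G\subseteq O'\subseteq O$. Then $O\setminus O'$ consists of $k-t$ elements outside $G$, so
$$\sum_{e\in S\setminus G}f(e)\ge f(O\setminus O')\ge\mathrm{OPT}_k-\mathrm{OPT}_t.$$
Using the curvature bound and $\mathrm{OPT}_t\ge(t/k)\mathrm{OPT}_k$, we obtain
$$f(S)\ge\Big(1-\frac c2\Big)\mathrm{OPT}_t+(1-c)(\mathrm{OPT}_k-\mathrm{OPT}_t)\ge\Big(1-c+\frac{ct}{2k}\Big)\mathrm{OPT}_k.$$
For $c=1$, this estimate uses only $G$.

Deleting an element outside $S$ changes nothing. Deleting one in $S\setminus G$ leaves $G$ intact and causes one replacement. If $e\in G$ is deleted, both outputs contain the $k-t$ best singletons of $E-e$, so they differ in at most $2t$ elements. Summing gives the bounds. Without padding, only the $t$ elements of $G$ contribute. ∎

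For $\gamma\le1/2$, take $t=\lceil2\gamma k\rceil$. For larger $\gamma$, return the first optimal set in a fixed order of sets, which has total sensitivity at most $2k^2$. Together with Theorems 3.1 and 4.1, this determines the optimal deterministic sensitivity at gain $\gamma$:

- The worst-case sensitivity over all ground sets is $\Theta(\gamma k+1)$.
- For every $n\ge2k$, the average sensitivity is $\Theta(\gamma^2k^2/n)$ whenever $\gamma\ge k^{-1/2}$. If $c=1$, this holds whenever $\gamma\ge1/k$.

### 5.2 $M^\natural$-Concave Functions

For contrast with Theorem 4.1, we record that the unperturbed functions cause no difficulty. In substance, this is the known substitutability of choice rules induced by $M^\natural$-concave functions [16].

**Proposition 5.2.** Monotone $M^\natural$-concave functions can be maximized exactly by a deterministic algorithm with worst-case sensitivity at most $2$.

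*Proof.* Such functions have the following exchange property [15]. If $|S|=|S'|$ and $e\in S\setminus S'$, then some $e'\in S'\setminus S$ satisfies
$$f(S)+f(S')\le f(S-e+e')+f(S'+e-e').$$
Return $E$ if $|E|\le k$. Otherwise, return the unique $k$-set maximizing $(f(S),\sum_{i\in S}2^{-i})$ lexicographically. These pairs also satisfy the exchange inequality, because the second coordinate is additive.

Suppose $|E|>k$, and let $S$ and $S'$ be the outputs on $E$ and $E-e$. If $e\notin S$, then $S'=S$. Otherwise, $S-e+e'$ is a candidate on $E-e$, and $S'+e-e'$ is a candidate on $E$. The exchange inequality forces both to be optimal, so $S'=S-e+e'$. ∎

## 6 Randomized Algorithms

We now ask how much randomness is needed to escape Theorem 4.1. Say that an algorithm has *pool size* $D$ if, on every input, at most $D$ elements are selected with positive probability. The pool may depend on the input.

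**Theorem 6.1.** Let $\mathcal A$ have gain $\gamma$ and pool size $D$. If $n\ge k$ and $\gamma':=\gamma-\alpha D/n>0$, then some function on $[n]$ of curvature at most $c$ has $\tau(f)\ge\gamma'^2k^2/4$.

*Proof.* Use the family of Section 4.2 with $b=\lfloor\gamma'k/2\rfloor$, and let $X,X'$ be as in Claim 4.4. By Brouwer's theorem, there is a $y$ with $y_e=\Pr_{z\sim\mathcal Z_y}[X_e>0]$ for every $e$.

We have $y(E)\le D$, so some $k$-set $O$ has $y(O)\le kD/n$. Lemma 2.2, (2) and (4) give
$$\gamma'k-b-2\zeta\le\sum_e(1-y_e)\,\mathbf EX_e=\sum_e\mathbf E\big[X_e\,1[X'_e=0]\big].$$
The last sum is at most $\sum_e\mathbf E\max\{X_e-X'_e,0\}=\frac12\mathbf E\|X-X'\|_1$. Claim 4.4 thus gives $\mathbf E\,\tau(g_z^c)\ge(b+1)(\gamma'k-b-2\zeta)$. This is at least $\gamma'^2k^2/4$ for small $\zeta$. ∎

For $c=1$, the bound is $\alpha^2(1-D/n)^2k^2/4$. An algorithm using $\ell$ random bits has pool size $D=k2^\ell$. Taking $n=2D$ shows that its worst-case sensitivity is at least $\alpha^2k/2^{\ell+5}$.

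For average sensitivity, Theorem 6.1 shows that $\log_2(n/(2k))$ random bits do not help. On large ground sets we can prove much more. We measure entropy in nats.

**Theorem 6.2.** There is an absolute constant $C$ such that the following holds whenever $\ln n\ge C\gamma^{-2}k\ln(2k/\gamma)$. Suppose $\mathcal A$ has gain $\gamma$, and its output has entropy at most $\frac14\gamma k\ln n$ on every input with ground set $[n]$. Then some function on $[n]$ of curvature at most $c$ has $\tau(f)\ge\gamma^2k^2/100$.

Every output distribution has entropy at most $k\ln(n+1)$, so for constant $\gamma$ the entropy threshold has the largest possible order. The proof is in Appendix A.

## 7 Conclusion

The $\Omega(k)$ and $\Omega(k^2/n)$ bounds that McMeel and Yoshida found for particular selection rules hold for every deterministic constant-factor algorithm. Proximity to assignment valuations does not remove them, and bounded curvature removes them only up to the trivial ratio $1-c$.

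Two quantitative questions remain. On $2k$ elements, the optimal deterministic worst-case sensitivity lies between $\Omega(\gamma^2k)$ and $O(\gamma k+1)$, and we do not know which is correct as $\gamma\to0$. Also, Theorem 6.2 needs $n$ to be at least exponential in $k$. A version for $n=O(k)$ would show that sublinear worst-case sensitivity requires $\Omega(k)$ random bits.

## A Proof of Theorem 6.2

We construct an input that values a set by its description length, under a code adapted to the algorithm's output on that same input. A good output must then have high entropy, and low sensitivity prevents this entropy from coming from noise in the input.

Put $E=[n]$ and
$$\varepsilon=\frac\gamma{16},\qquad m=\left\lceil\frac{2k}\varepsilon\right\rceil+2,\qquad \eta=\frac{\varepsilon}{10m},\qquad b=\left\lfloor\frac{\gamma k}4\right\rfloor,\qquad\lambda=\ln n.$$
For large $C$, the hypothesis ensures $n\ge m$, $\ln(25m^2)\le\eta\lambda$ and $\lambda\ge100/\gamma^2$.

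### A.1 The Construction

Let $\mathcal T$ be the family of sets of size at most $m$, and let $u$ be the uniform distribution on $\mathcal T$. Consider the compact convex set
$$P=\Big\{p\in\mathbb R^{\mathcal T}:\ p\ge u/5,\ \sum_Tp(T)\le1\Big\}.$$
Extend $p\in P$ by zero outside $\mathcal T$. For $T\in\mathcal T$, define
$$p^\uparrow(T)=\frac1n\sum_{e\in T}p(T-e),\qquad p^\downarrow(T)=\frac1m\sum_{e\notin T}p(T+e),$$
$$p^\times(T)=\sum_{\substack{e,e'\in T\\e\ne e'}}\frac{p(T-e)\,p(T-e')}{m^2\,p^\downarrow(T-e-e')}.$$
These are continuous in $p$, since the denominators are positive. The first two have total mass at most one by double counting. So does the third, since grouping its terms by $R=T-e-e'$ gives
$$\sum_Tp^\times(T)\le\sum_{|R|\le m-2}\frac{(m\,p^\downarrow(R))^2}{m^2\,p^\downarrow(R)}\le1.$$

Let $a(T)=-\ln p(T)/\lambda\ge0$. Independently for each $T$, round $a(T)$ to an adjacent multiple $\tilde a(T)$ of $\eta$, preserving its mean. Define
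$$w(T)=(1-2\varepsilon)\,\tilde a(T)+\varepsilon\Big(|T|-\frac{|T|^2}{4m}\Big),\qquad g(T)=\min\{|T|,\ b+w(T),\ k\},$$
and set $g(T)=k$ for $|T|>m$.

Let $S\sim\mathcal A(g^c)$, with the convention $S=\emptyset$ if $g$ is not monotone submodular. The law $\mu_p$ of $S$, averaged over the rounding, is continuous in $p$. Brouwer's theorem gives $p\in P$ with
$$5p=u+p^\uparrow+p^\downarrow+p^\times+\mu_p.\tag{5}$$
Fix this $p$, and write $f=g^c$.

**Claim A.1.** Every outcome $g$ is monotone submodular.

*Proof.* By (5), whenever all the sets involved lie in $\mathcal T$,
$$\frac{p(T)}{5n}\le p(T+e)\le5m\,p(T),\qquad p(T+e+e')\ge\frac{p(T+e)\,p(T+e')}{25m^2\,p(T)}.$$
So $a$ has first differences in $[-\eta,1+\eta]$ and second differences at most $\eta$. For $\tilde a$, these bounds become $[-3\eta,1+3\eta]$ and $5\eta$.

The second term of $w$ has first differences in $[\varepsilon/2,\varepsilon]$ and second differences $-\varepsilon/(2m)=-5\eta$. Thus, within $\mathcal T$, the function $w$ has first differences in $[0,1]$ and nonpositive second differences.

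The minimum of two submodular functions whose difference is monotone is submodular [12]. Apply this twice on each square $\{T,T+e,T+e',T+e+e'\}\subseteq\mathcal T$: first to $|T|$ and $b+w(T)$, and then to their minimum and $k$. This shows that $g$ is monotone and has nonpositive second differences within $\mathcal T$.

For $m-2\le|T|\le m$, we have $w(T)\ge\frac34\varepsilon|T|\ge k$. Hence $g=k$ on all sets of size at least $m-2$, and all remaining differences vanish. ∎

### A.2 The Entropy of the Output

**Claim A.2.** The entropy of $S$ satisfies $H(S)\ge\gamma k\lambda/2$.

*Proof.* Some $k$-set $O$ has $p(O)\le\binom nk^{-1}\le(k/n)^k$. Then $\tilde a(O)\ge(1-2\eta)k$, and so
$$w(O)\ge(1-2\varepsilon)(1-2\eta)k+\tfrac34\varepsilon k\ge(1-2\varepsilon)k.$$
Lemma 2.2 gives $\mathbf E\,g(S)\ge\gamma k-2\varepsilon k$.

On the other hand, $p\ge\mu_p/5$ implies $\mathbf E\,a(S)\le H(S)/\lambda+\eta$. Therefore
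$$\mathbf E\,g(S)\le b+H(S)/\lambda+\varepsilon k+2\eta.$$
Combining the two estimates gives $H(S)/\lambda\ge\gamma k-b-4\varepsilon k\ge\gamma k/2$. ∎

By assumption $H(S\mid f)\le\gamma k\lambda/4$. So the mutual information satisfies $I(S;f)\ge\gamma k\lambda/4$.

**Claim A.3.** We have $(b+1)\,I(S;f)\le4\lambda\,\mathbf E\,\tau(f)+2$.

*Proof.* The values $f(T)$ are independent, and those with $|T|\le b$ are constant. Order the sets, and let $f_{<T}$ denote the values preceding $f(T)$. By independence, conditioning on additional values of $f$ other than $f(T)$ cannot decrease the information between $S$ and $f(T)$. The chain rule therefore gives
$$I(S;f\mid f^{\setminus e})=\sum_{T\ni e}I\big(S;f(T)\mid f_{<T},f^{\setminus e}\big)\ge\sum_{T\ni e}I\big(S;f(T)\mid f_{<T}\big).$$
Summing over $e$, we obtain
$$\sum_eI(S;f\mid f^{\setminus e})\ge(b+1)\,I(S;f).\tag{6}$$

Every random set $Z\subseteq E$ satisfies $H(Z)\le2\lambda\,\mathbf E|Z|+1/n$. This is Gibbs' inequality for the distribution proportional to $n^{-2|Z|}$, whose normalizing constant is $(1+n^{-2})^n\le e^{1/n}$. Consequently, any two jointly distributed sets satisfy
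$$|H(S_1)-H(S_2)|\le H(S_1\bigtriangleup S_2)\le2\lambda\,\mathbf E|S_1\bigtriangleup S_2|+1/n.\tag{7}$$

Given $f$, couple $S$ optimally with $S_e\sim\mathcal A(f^{\setminus e})$. Apply (7) conditionally on $f^{\setminus e}$ and then conditionally on $f$, using $H(S_e\mid f^{\setminus e})=H(S_e\mid f)$. This yields
$$I(S;f\mid f^{\setminus e})=H(S\mid f^{\setminus e})-H(S\mid f)\le4\lambda\,\mathbf E\,d_e(f)+2/n.$$
Sum over $e$ and use (6). ∎

Since $b+1>\gamma k/4$, we conclude that
$$\mathbf E\,\tau(f)\ge\frac{\gamma^2k^2}{64}-\frac1{2\lambda}\ge\frac{\gamma^2k^2}{100}.$$
Some outcome $f$ attains this bound. By Claim A.1 and Lemma 2.2, it is monotone submodular with curvature at most $c$. This proves Theorem 6.2. ∎
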